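# The speed-up of global extremum seeking with non-identical units: matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled-data extremum seeking is studied for $M$ non-identical plants whose steady-state maps are Lipschitz, with a known constant, on an $m$-dimensional cube. The goal is to minimise the average map to accuracy $\epsilon$. For all sufficiently small $\epsilon$, the least worst-case number of sampling periods is determined up to a factor depending only on $m$. Once $\epsilon$ is below half the permitted mismatch between units, deterministic controllers gain at most a constant factor from the extra units. Randomised controllers do better, however dissimilar the units are. For fixed $M$, nonzero mismatch and small $\epsilon$, their optimal speed-up has order $\sqrt M$ for one input, $M/\log M$ for two inputs, and $M$ for three or more. With increasing waiting times, convergence to the exact minimising set is also obtained, with any prescribed probability below one.

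*Key words:* Extremum seeking, multi-unit systems, global optimisation, randomised algorithms, fundamental limits

## 1 Introduction

Extremum seeking optimises the steady-state output of a plant for which no model is available. In the sampled-data approach of Teel and Popović (2001), an input is held until transients have decayed, and the output is then passed to an optimisation algorithm. Global search is slow in this setting. For an $L$-Lipschitz map of $m$ inputs, accuracy $\epsilon$ costs of order $(L/\epsilon)^m$ waiting periods in the worst case.

A natural remedy is to probe several units at once. This was developed for gradient estimation by Srinivasan (2007), and Woodward et al. (2009) added corrections for differences between units. Khong et al. (2013) proposed a general framework in which $M$ steady-state maps lie within a distance $\gamma$ of their average, and the average is to be minimised. They establish convergence to a neighbourhood whose size depends on $\gamma$. Acceleration is illustrated by simulation, and the possible redundancy of parallel samples is raised in their Remark 35. It is left open how much faster non-identical units can be, particularly at accuracies finer than their mismatch.

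This paper answers that question. Put

$$
H:=\frac L\epsilon,\qquad K:=\max\Big\{1,\min\Big\{M,\frac{\gamma^2}{\epsilon^2},H^2\Big\}\Big\},\qquad
G(K):=\begin{cases}\sqrt K,&m=1,\\ \log(2K),&m=2,\\ 1,&m\ge3.\end{cases}\tag{1}
$$

For large $H$ and $M\le H^{m/2}$, the optimal worst-case number of periods of a randomised controller is shown to have order

$$
H^m\,G(K)/M .
$$

For fixed $M\ge2$, fixed $\gamma\in(0,\infty]$ and small $\epsilon$, the speed-ups over one unit therefore have the following orders.

| Inputs | Deterministic | Randomised |
|---|---|---|
| $m=1$ | $1$ | $\sqrt M$ |
| $m=2$ | $1$ | $M/\log M$ |
| $m\ge3$ | $1$ | $M$ |

The last column is also the order of the expected number of sites visited by an $M$-step random walk on $\mathbb Z^m$ (Dvoretzky and Erdős, 1951). Both quantities are governed by the effective resistance of the lattice.

The controller measures short differences on randomly chosen units. This way of reducing variance comes from multilevel Monte Carlo (Heinrich and Sindambiwe, 1999), which suggests the powers of $M$ above up to logarithms. The exact orders require two further ingredients. One is a recursive search that avoids estimating the whole map uniformly. The other is a lower bound for two inputs that holds against adaptive measurements of unlimited precision.

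Section 2 sets out the problem. The search algorithm is analysed in Section 3 and connected to the plants in Section 4. Lower bounds are derived in Section 5, and Section 6 compares the results with earlier work.

## 2 Multi-unit systems

Throughout, $C$ and $c$ are positive constants that depend only on $m$ and may change between occurrences. The notation $a\asymp b$ means $cb\le a\le Cb$. The input set is $\Omega:=[0,1]^m$ with the Euclidean norm, and $H$ is assumed to exceed a sufficiently large constant depending on $m$.

**Definition 1** *An array of $M$ units belongs to $\mathcal F(L,\gamma)$, where $0\le\gamma\le\infty$, if its steady-state maps $Q_i:\Omega\to\mathbb R$ are $L$-Lipschitz and*

$$\|Q_i-Q_a\|_\infty\le\gamma,\qquad Q_a:=\frac1M\sum_{i=1}^MQ_i .$$

*The minimum of $Q_a$ is denoted by $y^*$ and its set of minimisers by $\mathcal C$.*

**Assumption 2** *There are known times $T_0$ and $T(\nu)\ge T_0$, $\nu>0$, with the following property. If every input is held for at least $T_0$, then the output of unit $i$, sampled after an input $u$ has been held for at least $T(\nu)$, is within $\nu$ of $Q_i(u)$.*

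**Remark 3** For a constant period, this is the conclusion of Lemma 10 in Khong et al. (2013). It holds as stated for plants satisfying their Assumption 2, given a bound on the initial states and an output map that is Lipschitz on bounded sets. Indeed, the attractors are uniformly bounded, so a long enough $T_0$ leaves the state within distance one of the current attractor after every hold. Each hold then starts in a fixed bounded set, and the $\mathcal{KL}$ estimate supplies $T(\nu)$.

**Definition 4** *In each period a controller assigns one input to each unit and receives the $M$ samples. Sample errors are bounded by $\nu$ and may depend on anything except future random choices. After $n$ periods the controller applies a final input $\hat u$ to all units. It succeeds if $Q_a(\hat u)\le y^*+\epsilon$.*

*Let $n_{\rm det}$ be the least $n$ for which, for some $\nu>0$, a deterministic controller succeeds on every array in $\mathcal F(L,\gamma)$ and for all such errors. Define $n_{\rm ran}$ likewise for randomised controllers that succeed with probability at least $3/4$.*

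A random variable $X$ is called $\sigma^2$-subgaussian if $\mathbb Ee^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$. The following standard estimate will be needed.

**Lemma 5** *Let $X_\alpha$ be finitely many $\sigma^2$-subgaussian variables, measurable with respect to a $\sigma$-field $\mathcal G$. Suppose at most one index is selected, and $\alpha$ is selected with conditional probability at most a constant $p_\alpha$ given $\mathcal G$. Let $X$ be the selected variable, or zero if there is none. Then*

$$|\mathbb EX|\le\sigma\sqrt{2\log(1+\textstyle\sum_\alpha p_\alpha)}.$$

**PROOF.** Jensen's inequality gives $e^{t\mathbb EX}\le\mathbb Ee^{tX}\le(1+\sum_\alpha p_\alpha)e^{t^2\sigma^2/2}$. Optimise over $t$ of either sign. □

## 3 A randomised search algorithm

Let $B:=\{1,\dots,s\}^m$ with $s=2^J$. In this section $f_1,\dots,f_M:B\to\mathbb R$ change by at most one along each lattice edge, and $f$ is their average. Edges are oriented, and $\nabla f(e)$ is the difference along $e$.

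In a *trial*, a unit is drawn uniformly and independently of the past. It measures two specified points, and the difference is recorded. A *batch* is a set of trials specified before any of them is performed.

### 3.1 Cells and resistances

The *cells* of level $k\in\{0,\dots,J\}$ are the dyadic subcubes of $B$ with side $s_k:=s2^{-k}$. For a cell $v$, let $|v|$ be its number of points and $f(v)$ the mean of $f$ over it. For an interval of levels $I=[a,b]$, set

$$R(I):=\sum_{k=a}^{b-1}s_k^{2-m},\qquad R:=R([0,J]).$$

Note that $R\asymp G(s^2)$ when $J\ge1$.

**Lemma 6** *For cells $v\supseteq w$ at levels $a\le b$ there are edge weights $\theta_{v,w}$, independent of $f$ and additive along nested cells, such that*

$$f(w)-f(v)=\sum_e\theta_{v,w}(e)\nabla f(e),\qquad \|\theta_{v,w}\|_2^2\le CR([a,b]),\qquad\|\theta_{v,w}\|_1\le Cs .$$

**PROOF.** First let $w$ be a child of a level-$k$ cell $v$. Pass from the uniform distribution on $v$ to that on $w$ one coordinate at a time. Summation by parts in the changing coordinate gives weights of magnitude at most one. Averaging over the other coordinates multiplies them by at most $(2/s_k)^{m-1}$. The weights are thus supported in $v$ and bounded by $Cs_k^{1-m}$.

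In general, add these weights along the chain from $v$ to $w$. The level-$k$ term has $\ell^1$ norm at most $Cs_k$. For $k\le l$, the inner product of the terms at levels $k$ and $l$ has magnitude at most

$$Cs_k^{1-m}s_l=C\,2^{-m(l-k)/2}\big(s_k^{2-m}s_l^{2-m}\big)^{1/2}.$$

Summation, with the arithmetic-geometric mean inequality, gives both bounds. □

The levels are organised recursively. An interval $I=[a,b]$ with $b-a\ge2$ is split into $I'=[a,\ell]$ and $I''=[\ell,b]$, where

$$\ell:=a+1\ \ (m=1),\qquad \ell:=\lfloor(a+b)/2\rfloor\ \ (m=2),\qquad \ell:=b-1\ \ (m\ge3).$$

The interval $[0,J]$ has *rank* zero, and splitting increases rank by one. There are at most $2^r$ intervals of rank $r$. Each level in $\{1,\dots,J-1\}$ is the splitting point of exactly one interval. Moreover,

$$R(I)\le C2^{-r}R\quad\text{for every }I\text{ of rank }r.\tag{2}$$

For $m=2$ this holds because such an interval has length at most $3J2^{-r}$. In the other cases it follows by summing a geometric series.

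### 3.2 The algorithm

The algorithm first surveys $B$ at low precision. It then *refines* a small fraction of the cells at each level, working from fine levels to coarse ones. A refined cell $w$ carries a point $x(w)\in w$ and a score $S(w)$. All other cells have score $+\infty$. Ties are broken by a fixed rule.

**Algorithm 1** $\mathrm{Search}(B,\eta)$, where $0<\eta\le1$.

If $J=0$, return the only point. Otherwise set

$$\tau:=\lceil C_1R/\eta^2\rceil,\qquad\delta_r:=64^{-(r+1)},\qquad\eta_r:=4^{-(r+1)}\eta .$$

(i) *Survey.* Perform $\tau$ trials on every edge $e$, with mean result $D(e)$. Put $Y(w):=\sum_e\theta_{B,w}(e)D(e)$. Declare every level-$J$ cell refined, with its only point as $x(w)$ and with $S(w):=Y(w)$.

(ii) *Sweep.* Process $[0,J]$. Processing an interval $I=[a,b]$ of rank $r$ assigns a value $V_I(v)$ to every level-$a$ cell $v$. If $b=a+1$, this value is the least score of a child of $v$. Otherwise:

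- Process $I''$.
- In each $v$, order the $N=2^{m(\ell-a)}$ cells of level $\ell$ by increasing $V_{I''}$. The first $\lfloor\delta_rN\rfloor+1$ form the *shortlist*. Let $\lambda_I(v)$ be the value of its last member.
- Refine every shortlisted cell $w$ except the last. To do so, set $x(w):=\mathrm{Search}(w,\eta_r)$. Then let $S(w)$ be $Y(w)$ plus the mean of $\tau|w|$ trials of $f_i(x(w))-f_i(x')$, each with a fresh uniform $x'\in w$.
- Process $I'$, and put $V_I(v):=\min\{\lambda_I(v),V_{I'}(v)\}$.

(iii) *Descent.* Start at $(I,v)=([0,J],B)$. If $I$ has length one, return $x(\hat w)$, where $\hat w$ is the child of $v$ with least score. Otherwise move to $(I',v)$ if $V_{I'}(v)<\lambda_I(v)$. Failing that, move to $(I'',w)$ with $w$ drawn uniformly from the shortlist. Repeat.

**Proposition 7** *There are constants $C_1,c_1,A$, depending only on $m$, with the following property. If measurement errors are bounded by $\nu\le c_1\eta/|B|$, then Algorithm 1 uses at most $AR|B|/\eta^2$ trials in fewer than $s$ batches, and its output $\hat x$ satisfies*

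$$\mathbb Ef(\hat x)-\min_Bf\le\eta .$$

**PROOF.** The proof is by induction on $J$, the case $J=0$ being trivial. A recursive call of rank $r$ occurs only if $N\ge64^{r+1}$. Then $\eta_r/|w|\ge\eta/|B|$, so the condition on $\nu$ passes to that call.

*Cost.* At a splitting level of rank $r$, the refined cells contain at most $\delta_r|B|$ points in total. The recursive calls therefore use at most

$$\sum_{r\ge0}2^r\delta_r\frac{AR|B|}{\eta_r^2}=\frac{AR|B|}{2\eta^2}$$

trials. The remaining trials number at most $(m+1)\tau|B|$, which fits in the other half of the budget when $A$ is large enough. Calls at the same level share batches. The number of batches thus satisfies $b_J\le1+\sum_{j=1}^{J-1}(b_j+1)$, whence $b_J\le2^J-1$.

*Comparison with a minimiser.* Fix a minimiser $x^*$, and let $v_k$ be its level-$k$ cell. For every interval $I=[a,b]$ of the recursion such that $v_b$ is refined,

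$$V_I(v_a)\le\max\{S(v_k):a<k\le b,\ v_k\text{ refined}\}.\tag{3}$$

This is immediate for length one. For a longer interval, assume the assertion for its two parts. If $v_\ell$ is refined, use $V_I(v_a)\le V_{I'}(v_a)$. If it is not, the ordering gives $\lambda_I(v_a)\le V_{I''}(v_\ell)$. Either case proves (3).

Let $w^*$ have the largest score among the refined cells in $v_1,\dots,v_J$. Since $v_J$ is refined and values do not increase during the descent, (3) gives

$$S(\hat w)\le S(w^*)<\infty.\tag{4}$$

*Errors in the scores.* Only differences are used, so assume $f(B)=0$. Let $\xi(w)$ be the error that $Y(w)$ would have with the same drawn units and exact measurements. Let $\zeta(w)$ be the corresponding error of the additional trials in $S(w)$, or zero if there are none. Put $e(w):=\xi(w)+\zeta(w)$. By Lemma 6, every refined cell satisfies

$$|S(w)-f(x(w))-e(w)|\le Cs\nu .$$

Together with (4), this yields

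$$f(\hat x)-f(x^*)\le\big[f(x(w^*))-f(x^*)\big]+e(w^*)-e(\hat w)+Cs\nu.\tag{5}$$

The bracket is at most the sum of $f(x(v_k))-f(x^*)$ over refined $v_k$. By induction, its expectation is at most $\sum_r2^r\eta_r=\eta/2$.

It remains to bound the two error terms. By Hoeffding's lemma and Lemma 6, $\xi(w)-\xi(v)$ is $CR([a,b])/\tau$-subgaussian for fixed nested cells at levels $a\le b$. For $w$ at level $k$, the additional trials number $\tau s_k^m$ and have exact results bounded by $ms_k$. Conditioning on the past shows that $\zeta(w)$ is $CR([k-1,k])/\tau$-subgaussian.

A cell $w$ at level $k\ge1$ determines nested intervals $I_0=[0,J],\dots,I_t=[k-1,k]$ of successive ranks. Let $w_r$ be the ancestor of $w$ at the left endpoint of $I_r$. Then

$$e(w)=\sum_{r=0}^t\Delta_r(w),\qquad \Delta_r(w):=\xi(w_{r+1})-\xi(w_r)\ \ (r<t),\qquad\Delta_t(w):=e(w)-\xi(w_t).$$

The term $\Delta_r$ vanishes when $I_{r+1}=I_r'$, and is taken to be zero for $r>t$. Otherwise it belongs to a fixed family indexed by pairs $(I,z)$. Here $I$ has rank $r$, and $z$ is a cell at its splitting level, or at its right endpoint if $I$ has length one. By (2), every member of this family is $\sigma_r^2$-subgaussian, with $\sigma_r^2:=C2^{-r}R/\tau$.

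For $w^*$, at most $2^r$ indices can occur, because $z$ must contain $x^*$. For $\hat w$, condition on everything preceding the descent. A shortlist of rank $j$ contains at least a fraction $\delta_j$ of the cells from which it was formed. The index $(I,z)$ therefore occurs with conditional probability at most

$$2^m\frac{|z|}{|B|}\prod_{j\le r}\delta_j^{-1}.$$

These bounds sum to at most $\exp(C(r+1)^2)$. Lemma 5 now gives

$$|\mathbb Ee(w^*)|+|\mathbb Ee(\hat w)|\le C\sum_r(r+1)\sigma_r\le C\sqrt{R/\tau}.$$

This constant does not depend on $C_1$, $c_1$ or $A$. Take expectations in (5), with $C_1$ large and $c_1$ small, to complete the induction. □

## 4 Sampled-data extremum seeking control

Trials are turned into sampling periods by letting all units work through their assigned trials concurrently.

**Lemma 8** *A batch of $q$ trials takes at most $4q/M+2\log M$ periods in expectation.*

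**PROOF.** Let $X_i$ be the number of trials assigned to unit $i$. The batch takes $2\max_iX_i$ periods, and

$$\mathbb E\max_iX_i\le\log\sum_i\mathbb Ee^{X_i}\le\log M+(e-1)q/M.\qquad\square$$

**Theorem 9** *For all $M\ge1$ and $\gamma\in[0,\infty]$,*

$$n_{\rm ran}\le C\Big[\frac{H^mG(K)}M+(\sqrt K+\log H)\log(2M)\Big].\tag{6}$$

*Under Assumption 2, this is attained with the constant waiting time $T(\nu)$, where $\nu=c\epsilon/(K^{m/2}+\log H)$.*

**PROOF.** Let $1/h$ be the least power of two that is at least $40\sqrt mH$. Use the centres of the cubes of side $h$ in $\Omega$ as a lattice, and set $f_i:=Q_i/(Lh)$. Let $s$ be the largest power of two not exceeding $\sqrt K$. Partition the lattice into $N_B=(sh)^{-m}$ blocks of side $s$.

Run Algorithm 1 with $\eta=1$ on all blocks, sharing batches. The stated $\nu$ meets the requirement of Proposition 7. This uses at most $CH^mG(K)$ trials in at most $\sqrt K$ batches, and gives one candidate per block.

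Consider the block containing a lattice point nearest to a fixed minimiser of $Q_a$. By Markov's inequality, with probability at least $15/16$ its candidate has value at most

$$y^*+Lh(16+\sqrt m/2)\le y^*+\epsilon/2 .$$

It remains to select a candidate within $\epsilon/2$ of the best. Observe that

$$KN_B\le CH^mK^{1-m/2}\le CH^mG(K).\tag{7}$$

If $K=M$, apply each candidate to all units and choose the least average sample. This takes $N_B=KN_B/M$ periods and loses at most $2\nu$.

If $K<M$, use median elimination (Even-Dar et al., 2006). A trial of $Q_i(u)-Q_i(0)$ has an exact result within $2\min\{\gamma,\sqrt mL\}\le C\epsilon\sqrt K$ of its mean. In round $l=1,2,\dots$, give each surviving candidate $\lceil CKl^5\rceil$ such trials, and retain the better half, rounded up.

By Hoeffding's inequality, each estimate has sampling error above $\epsilon/(16l^2)$ with probability at most $2^{-l}/48$. Except with probability $2^{-l}/16$, the best survivor and more than half of all survivors are therefore estimated to that accuracy. In that event the best surviving value rises by at most $\epsilon/(8l^2)+4\nu$. There are at most $C\log H$ rounds, so the total loss is at most $\epsilon/2$ with probability at least $15/16$. The rounds use at most $CKN_B$ trials.

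By (7) and Lemma 8, the expected number of periods satisfies a bound of the form (6). Stop the controller at sixteen times that bound. The total failure probability is at most $3/16$. □

**Remark 10** Since $K\le H^2$, the tolerance satisfies $\nu\ge c\epsilon H^{-m}$. If the units settle exponentially with common constants, the waiting time is $O(\log(1/\epsilon))$ uniformly in $M$. This is the same order as the waiting time used for a single unit at tolerance $\epsilon$. For slower settling, the smaller tolerance must be taken into account when periods are converted to elapsed time.

### 4.1 Convergence to the minimising set

Repeated use of Algorithm 1 removes the residual error, without any bound on the mismatch.

**Procedure 11** Fix $p\in(0,1)$, and let $s$ be the largest power of two not exceeding $\sqrt M$. Stage $j=0,1,\dots$ has $N_j$ active dyadic cubes of side $2^{-j}$, starting with $\Omega$. Put

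$$h_j:=2^{-j}/s,\quad\epsilon_j:=3\sqrt mLh_j,\quad\nu_j:=\min\{c_1,\tfrac12\}Lh_js^{-m},\quad t_j:=\Big\lceil\log_2\frac{(j+1)(j+2)}p\Big\rceil,$$

and use the waiting time $T(\nu_j)$.

(i) Run Algorithm 1 with $\eta=1$ and $f_i=Q_i/(Lh_j)$ on the mesh-$h_j$ lattice of every active cube, sharing batches. Do this $t_j$ times in succession.

(ii) Apply each returned point to all units and record the average sample.

(iii) Keep the cubes whose best record is within $\epsilon_j+2\nu_j$ of the best record of the stage. Their children are active at the next stage.

**Theorem 12** *For any array in $\mathcal F(L,\infty)$ satisfying Assumption 2, the following hold with probability at least $1-p$. Every cube kept at stage $j$ meets $\{Q_a\le y^*+3\epsilon_j\}$, and the input of every unit converges to $\mathcal C$. Furthermore, the expected number of periods in stage $j$, given the past, is at most*

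$$Ct_j\big[N_js^m\,G(M)/M+\sqrt M\log(2M)\big].$$

**PROOF.** Fix nested dyadic cubes containing a minimiser. Suppose the one at stage $j$ is active. Given the past, each run on it returns a point of value at most $y^*+\epsilon_j$ with probability at least $1/2$, by Proposition 7. If one run does so, the cube is kept, since every record is at least $y^*-\nu_j$. This happens at all stages except with probability $\sum_j2^{-t_j}\le p$.

In that event, every kept cube contains a point of value at most $y^*+2\epsilon_j+4\nu_j\le y^*+3\epsilon_j$. The diameters of the cubes tend to zero, so continuity and compactness give convergence to $\mathcal C$.

Proposition 7 and Lemma 8 bound the duration of step (i). Step (ii) takes $t_jN_j$ periods, and $s^mG(M)/M\ge c$. □

## 5 Limits on the speed-up

All lower bounds are proved for exact measurements. They also apply to the dynamical units $\dot y^i=-y^i+Q_i(u^i)$, $y^i(0)=0$, whose samples can be computed from the exact steady-state values at the inputs applied.

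### 5.1 Deterministic controllers

**Theorem 13** *If $\gamma\ge2\epsilon$, then $n_{\rm det}\asymp H^m$ for every $M$.*

**PROOF.** For the upper bound, move all units together over a grid of mesh $c\epsilon/L$.

For the lower bound, choose $P\ge cH^m$ disjoint open balls of radius $2\epsilon/L$ in $\Omega$, and run the controller on $Q_i\equiv0$. If $n<(P-1)/4$, some ball that does not contain $\hat u$ is visited by fewer than $M/4$ units. Let $z$ be its centre. For every unit that did not visit it, replace the map by

$$Q_i(u):=-\max\{0,2\epsilon-L\|u-z\|\}.\tag{8}$$

The observations are unchanged, and the new array belongs to $\mathcal F(L,\gamma)$. However, $Q_a(\hat u)=0$ and $y^*<-3\epsilon/2$. □

### 5.2 A reduction for randomised controllers

**Definition 14** *Fix $\Lambda,d>0$. A hiding pattern of size $s$ and strength $q$ consists of probability laws $P_0$ and $P_\theta$, $\theta\in\Theta$, and a distribution on $\Theta$. The laws are on $\Lambda$-Lipschitz functions on $\mathbb R^m$ that vanish outside $(0,s)^m$. For $M$ independent copies $F_i$ with average $\bar F$, the following are required.*

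*(i) Under $P_0$, $\|\bar F\|_\infty\le d$ with probability at least $0.99$. Under each $P_\theta$, $\min\bar F\le-3d$ with probability at least $0.99$.*

*(ii) Let $\mathcal T$ be the record of any deterministic adaptive strategy making at most $q$ evaluations of the $F_i$. The relative entropy $\mathrm{KL}(P_0^{\mathcal T}\|P_\theta^{\mathcal T})$, averaged over $\theta$, is at most $0.02$.*

**Lemma 15** *There is $c_2>0$, depending only on $m,\Lambda,d$, with the following property. If $K>1$ and a hiding pattern of strength $q$ and size $s\le c_2\sqrt K$ exists, then $Mn_{\rm ran}\ge c_2\,q(H/s)^m$.*

**PROOF.** Scale values by $\epsilon/d$ and lengths by $\Lambda/(dH)$. For small $c_2$, the set $\Omega$ contains $N\ge100$ disjoint scaled copies of $(0,s)^m$, with $N\ge100c_2(H/s)^m$. Put a pattern in each copy. The resulting maps are $L$-Lipschitz. They are bounded by $\Lambda s\epsilon/d\le\gamma/2$, so the array belongs to $\mathcal F(L,\gamma)$.

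Draw the $N$ patterns independently under $P_0$, each conditioned on $\|\bar F\|_\infty\le d$. Suppose $Mn\le qN/100$. By averaging, some copy contains $\hat u$ with probability at most $3/N$ and receives at most $3Mn/N$ evaluations in expectation. Let $E$ be the event that this copy receives at most $q$ evaluations and does not contain $\hat u$. Then $E$ has probability at least $0.94$. Removing the conditioning in this copy lowers that probability by at most $0.01$.

The event $E$ is determined by the controller's random choices, the other copies, and the first $q$ evaluations in this copy. Average (ii) over the first two of these. Pinsker's inequality then gives a $\theta$ such that switching this copy to $P_\theta$ changes the probability of $E$ by at most $0.1$.

After the switch, $E$ and $y^*\le-3\epsilon$ hold together with probability at least $0.82$. On $E$, however, $Q_a(\hat u)\ge-\epsilon$. Some fixed array therefore makes the controller fail with probability above $1/4$. □

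### 5.3 A hiding pattern for two inputs

The planar pattern carries random slopes at $J$ scales. As in Ajtai et al. (1984), its construction is stopped wherever the accumulated slope becomes large. The stopping rule is designed to disclose only a bounded amount of information per evaluation. The next lemma explains why that suffices. In it, $\tanh$ acts coordinatewise and $\operatorname{Ent}$ denotes Shannon entropy in nats.

**Lemma 16** *Let $g$ be a standard Gaussian vector and $b$ a discrete function of $g$. For each value $\beta$ of $b$, let $Z_\beta$ be the results of a deterministic adaptive scheme making at most $q$ linear measurements of $g$. Then*

$$\mathbb E\big\|\mathbb E[\tanh g\mid b,Z_b]\big\|^2\le3q+6\operatorname{Ent}(b).$$

**PROOF.** Extra coordinates and measurements can only increase the left side. Assume, then, that each scheme uses exactly $q$ orthonormal directions. For fixed $\beta$, the vector $Z_\beta$ is standard Gaussian. Given $Z_\beta=z$, the unmeasured component of $g$ is standard Gaussian on the orthogonal complement.

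Let $\pi_\beta(z):=\mathbb P(b=\beta\mid Z_\beta=z)$. By Talagrand (1996), the squared quadratic Wasserstein distance from any law to the standard Gaussian is at most twice the relative entropy of that law. Apply this on the orthogonal complement. The squared distance between the law of $g$ given $(b,Z_b)=(\beta,z)$ and its unconditional law is then at most

$$\|z\|^2+q+2\log(1/\pi_\beta(z)).$$

Since $\tanh$ is 1-Lipschitz and $\mathbb E\tanh g=0$, this also bounds the squared norm of the conditional mean.

Write $p_\beta:=\mathbb P(b=\beta)$. Concavity of $t\log(1/t)$ gives $\mathbb E\log(1/\pi_b(Z_b))\le\operatorname{Ent}(b)$. Jensen's inequality gives

$$\tfrac14\mathbb E\|Z_b\|^2-\operatorname{Ent}(b)=\mathbb E\log\big(p_be^{\|Z_b\|^2/4}\big)\le\log\sum_\beta p_\beta\,\mathbb Ee^{\|Z_\beta\|^2/4}=\tfrac q2\log2 .$$

Combining these estimates proves the claim. □

Let $J=2^\rho$ be large and $s:=3^J$. Let $D$ be the triangle with vertices $(0,0)$, $(s,0)$, $(0,s)$. In this subsection, $D$ is the cell of level one, and each cell is divided into nine congruent children by trisecting its sides. Boundary points are assigned to children by a fixed rule.

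For a cell $v$ of level at most $J$, with leg length $s_v$, define two functions that vanish outside $v$.

- The function $\psi_v$ is continuous and affine on each child. It equals $s_v/5$ at the centroid of $v$ and zero at the other vertices of the subdivision. Thus $\|\nabla\psi_v\|\le1$.
- The function $\chi_v$ equals $1/2$ on the six children touching the centroid and $-1$ on the three corner children.

The $\chi_v$ have mean zero and are mutually orthogonal. Also $\chi_v\psi_v\ge0$, and $\chi_v\psi_v/s_v$ has mean $1/45$ over $v$.

Let the $g_v$ be independent standard Gaussians, and put

$$\Gamma(v):=J^{-1/2}\sum_{z\supsetneq v}g_z\nabla\psi_z|_v,\qquad U(v):=\max_{z\supseteq v}\big(\|\Gamma(z)\|+J^{-1/2}|g_z|\big).$$

Define thresholds $a_l:=4\sum_{k=0}^{l-1}2^{-k/4}<26$. Let $r(v)$ be the number of $l\in\{1,\dots,\rho\}$ with $a_l\le U(v)$. Call $v$ a *stop* if its level is divisible by $J2^{-r(v)}$. Call it *live* if neither it nor any ancestor is a stop. Finally, let $P_0$ be the law of

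$$F:=J^{-1/2}\sum_{v\text{ live}}g_v\psi_v.\tag{9}$$

Every level-$J$ cell is a stop. A live cell has $r(v)<\rho$, and hence $U(v)<26$. On a first stop $w$, the gradient of $F$ is $\Gamma(w)$. This is zero if $w=D$, and otherwise has norm at most $U$ of the parent of $w$. Consequently $F$ is 26-Lipschitz.

**Lemma 17** *Let $g=(g_{i,v})$ collect the coefficients of $M$ independent copies of (9). For the record $\mathcal T$ of any deterministic strategy making at most $q\ge1$ evaluations,*

$$\mathbb E\|\mathbb E[\tanh g\mid\mathcal T]\|^2\le Cq .$$

**PROOF.** Evaluations outside $D$ may be ignored. The *path* of an evaluation is the chain of cells containing its point, down to the first stop. Once the level of that stop is known, the evaluation is a known linear measurement of $g$. A binary message $b$ of expected length at most $Cq$ will be constructed, from which these levels can be decoded successively.

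Give each unit an artificial root at level zero, with $r=0$. For a new evaluation, let $z$ be the last cell its path shares with earlier paths on the same unit, or the artificial root if there is none. The decoder knows $z$. If $z$ is a stop, nothing is sent. Otherwise let $w$ be the new stop and $j:=r(w)-r(z)$. The message specifies $r(z)$, then $j$, then the level of $w$.

*The size of $j$.* Condition on all coefficients on earlier paths. Those below $z$ along the new chain remain independent standard Gaussians. Suppose $r(w)\ge l\ge r(z)+2$. Let $v$ and $v'$ be the first cells of the path with $r\ge l-1$ and $r\ge l$, respectively. Both lie strictly below $z$, and $\|\Gamma(v)\|<a_{l-1}$. Therefore

$$\|\Gamma(v')-\Gamma(v)\|+J^{-1/2}|g_{v'}|>a_l-a_{l-1}=4\cdot2^{-(l-1)/4}.\tag{10}$$

Divide the levels $1,\dots,J$ into $2^{l-1}$ consecutive windows of equal length. From $v$ onwards, the last level of any window is a stop. Thus $v$ and $v'$ lie in the same window.

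In one window, the fresh variables $J^{-1/2}g$ have total variance at most $2^{-(l-1)}$. Apply Lévy's maximal inequality to their partial sums and to the increments of each coordinate of $\Gamma$. A union bound over windows shows that (10) has probability at most $C2^l\exp(-c2^{l/2})$. Hence the conditional expectation of $j^2$ is at most $C$.

*The level of $w$.* This level is a multiple of $J2^{-r(w)}$ and exceeds that of $z$ by at most $J2^{-r(z)}$. It has at most $2^j$ possible values. Given $r(z)$, sending $j$ in unary and then the level takes $2j+1$ bits.

*The value $r(z)$.* Mark the artificial roots and all earlier cells $z$ and $w$. Their values of $r$ are known to the decoder, and they cut the earlier paths into unbranched segments. If the new $z$ is marked, nothing is needed. Otherwise it divides the increase of $r$ along one segment into two nonnegative integers $\alpha,\alpha'$ with known sum. Send which is smaller, and its value in unary. This takes $2+\min\{\alpha,\alpha'\}$ bits.

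Consider the sum, over all segments, of the squared increases of $r$. The division lowers it by $2\alpha\alpha'\ge\min\{\alpha,\alpha'\}$, and the new segment raises it by $j^2$. The sum starts at zero and stays nonnegative. The total message length is therefore at most the sum of $3+2j+j^2$ over the evaluations, which has expectation at most $Cq$.

Comparison with the distribution $\frac12 4^{-|\beta|}$ on binary strings gives $\operatorname{Ent}(b)\le Cq$. For each fixed string $\beta$, decoding defines an adaptive linear measurement scheme, which halts if the string cannot be parsed. On $\{b=\beta\}$ this scheme reproduces $\mathcal T$. Lemma 16 and Jensen's inequality finish the proof. □

**Proposition 18** *There is an absolute constant $d>0$ such that, for large $J$ and $M\ge s^4$, the law (9) extends to a hiding pattern with $\Lambda=26$, size $s$ and strength at least $cJs^2$.*

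**PROOF.** For $\theta\in D$, define $P_\theta$ by giving the coefficients the density

$$1-J^{-1/2}\sum_v\frac{\chi_v(\theta)}{s_v}\tanh g_v\tag{11}$$

with respect to their Gaussian law. This has mean one. It lies in $[1/2,3/2]$, because $\sum_{v\ni\theta}1/s_v\le1/2$.

*Property (i).* Whether $v$ is live does not depend on the sign of $g_v$. Reversing that sign shows that $\mathbb E_0F=0$ and that all cross terms between (9) and (11) vanish. Thus

$$\mathbb E_\theta F(\theta)=-\frac1J\sum_v\kappa_v\frac{\chi_v(\theta)\psi_v(\theta)}{s_v},\qquad\kappa_v:=\mathbb E_0[g_v\tanh(g_v)\mathbf 1_{\{v\text{ live}\}}].\tag{12}$$

A cell of level less than $J$ is live if $U(v)<4$. Along its chain, Doob's inequality gives $\mathbb P_0(\max\|\Gamma\|\ge3)\le1/9$. The fourth moment gives $\mathbb P_0(\max|g_z|\ge\sqrt J)\le3/J$. The cell is therefore live with probability at least $3/4$, and so $\kappa_v\ge c$.

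The expression (12) lies in $[-1,0]$ and has average at most $-c$ over $D$. It is consequently at most $-4d$ on a set $\Theta$ of relative area at least $c$, for some absolute $d>0$. Give $\Theta$ the uniform distribution.

Since $|F|\le26s$ and $M\ge s^4$, Hoeffding's inequality on a net of $Cs^2$ points applies under each law. It shows that $\bar F$ is uniformly within $d$ of its mean, except with probability $Cs^2e^{-cs^2}$. This proves (i).

*Property (ii).* Put $\mu_{i,v}:=\mathbb E_0[\tanh g_{i,v}\mid\mathcal T]$. Each evaluation depends only on the preceding record and the coefficients of one unit. By induction, the units remain independent given the record. Its likelihood ratio is therefore

$$\frac{dP_\theta^{\mathcal T}}{dP_0^{\mathcal T}}=\prod_i(1-X_i),\qquad X_i:=J^{-1/2}\sum_v\frac{\chi_v(\theta)}{s_v}\mu_{i,v}.$$

Here $|X_i|\le1/2$ and $\mathbb E_0X_i=0$. The inequality $-\log(1-x)\le x+x^2$ bounds the relative entropy by $\sum_i\mathbb E_0X_i^2$.

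The $\chi_v$ are orthogonal, with mean square at most $(s_v/s)^2$ over $D$. Averaging over $\Theta$ and using Lemma 17 gives the bound

$$\frac{C\,\mathbb E_0\|\mu\|^2}{Js^2}\le\frac{Cq}{Js^2}.$$

This is at most $0.02$ for $q=\lfloor cJs^2\rfloor$. □

### 5.4 The speed-up law

**Theorem 19** *For all $M\ge1$ and $\gamma\in[0,\infty]$, $n_{\rm ran}\ge cH^mG(K)/M$. If in addition $M\le H^{m/2}$, then*

$$n_{\rm ran}\asymp\frac{H^m\,G(K)}M .$$

**PROOF.** Give all units the same cone (8), centred in a uniformly chosen one of the $P$ balls of Theorem 13. The controller can succeed only if its run on the zero array samples that ball or ends in it. This has probability at most $(Mn+1)/P$, so $Mn_{\rm ran}\ge cH^m$. This proves the lower bound for $m\ge3$, and also for bounded $K$. Assume from now on that $K$ is large.

For $m=1$, take $\Lambda=d=1$ and $s:=\min\{c_2,1/5\}\sqrt K$. Let

$$F(x):=\pm\operatorname{dist}(x,\mathbb R\setminus(0,s)).$$

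The sign is fair under $P_0$ and has mean $-8/s$ under the single alternative law. Then $\bar F(s/2)$ has mean $0$ or $-4$, respectively, and variance at most $s^2/(4M)\le0.01$. Chebyshev's inequality gives property (i) of Definition 14. Each evaluation reveals at most one sign, which contributes relative entropy at most $C/s^2$. The strength is thus at least $cs^2$, and Lemma 15 gives $Mn_{\rm ran}\ge cH\sqrt K$.

For $m=2$, let $J$ be the largest power of two with $s=3^J\le K^{1/4}$. Then $J\ge c\log K$, $M\ge s^4$ and $s\le c_2\sqrt K$. Proposition 18 and Lemma 15 give $Mn_{\rm ran}\ge cH^2\log K$.

Finally, let $M\le H^{m/2}$. The second term in (6) is then at most $CH^{m/2}\le CH^m/M$, so Theorem 9 supplies the matching upper bound. □

Taking $M=1$ gives $n_{\rm ran}\asymp H^m$. For fixed $M$ and $\gamma>0$, small $\epsilon$ gives $K=M$. The table in Section 1 now follows from Theorems 13 and 19.

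## 6 Relation to earlier work

### 6.1 Multi-unit extremum seeking

Khong et al. (2013) treat mismatch as a bounded perturbation of $Q_a$. Theorem 13 shows that the resulting limit on accuracy reflects a real obstruction: below $\gamma/2$, a deterministic controller must give up worst-case acceleration. Theorems 9 and 12 show that random assignment of units overcomes it.

Theorem 19 also settles their concern about redundancy in a worst-case sense. With three or more inputs, mismatch costs only a constant factor. With one input and fine accuracy, no parallel version of the Piyavskii-Shubert method, or of any other method, improves on a speed-up of order $\sqrt M$ for non-identical units.

### 6.2 Optimisation and estimation

Complexity bounds for a single Lipschitz map are given by Bachoc et al. (2021) and, for evaluations of varying accuracy, by de Montbrun and Gerchinovitz (2024). Krieg (2026) compares randomised and deterministic optimisation over general convex symmetric classes. In these works the objective itself can be queried. Li et al. (2022) optimise an average of heterogeneous maps. Their method has every client sample every active node, so its gain comes from averaging observation noise.

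The closest results in method are those on parametric integration by Heinrich and Sindambiwe (1999) and Heinrich (2023), where the whole averaged function is approximated. A change of regime occurs there when the smoothness equals half the parameter dimension, which corresponds to $m=2$ here. The present results concern minimisation over a finite array and leave no logarithmic gap, including in that critical case.

The link between relative measurements and lattice resistance is described by Barooah and Hespanha (2007). The shortlists in Algorithm 1 develop the quantile idea of Even-Dar et al. (2006). Lemma 16 is related to the bounds on Fisher information in terms of message length of Barnes et al. (2020), but also admits exact linear measurements.

## 7 Conclusions

The worst-case benefit of non-identical units in global Lipschitz extremum seeking has been determined, up to dimension-dependent constants, for $M\le(L/\epsilon)^{m/2}$. At accuracies finer than the mismatch, randomisation is necessary for acceleration, and linear speed-up is possible exactly when there are at least three inputs. The constants have not been optimised. Larger arrays, for which the second term of (6) may dominate, and persistent measurement noise remain to be studied.
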